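# Learning Equilibria from Exploiters: Optimal Multi-Agent Imitation without an Equilibrium Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent imitation learning assumes an expert who already plays a Nash equilibrium. We show that this expert is unnecessary when the learner can watch *exploiters*, that is, agents who best respond to its current policies. For every finite class $\mathcal M$ of $n$-player games, with general-sum payoffs, imperfect information and unknown dynamics, $O(n\log|\mathcal M|/\varepsilon)$ reward-free episodes suffice to learn an $\varepsilon$-Nash equilibrium. The bound does not depend on the horizon, the numbers of states and actions, or any measure of coverage or exploration. It is optimal up to a factor $O(\log 2n)$. On a class of $N+1$ zero-sum Markov games it gives $O(\log N/\varepsilon)$ episodes, whereas $\Omega(N/\varepsilon^2)$ queries to a Nash expert are necessary.

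For discounted tabular zero-sum games, we give a polynomial-time algorithm that uses $\widetilde O(1/\varepsilon)$ episodes, $O(\log(1/\varepsilon))$ best response calls and no expert queries. MAIL-BRO (Freihaut et al., 2025a) uses the same oracle and $O(\varepsilon^{-4})$ of each of these three resources.

## 1 Introduction

Multi-agent imitation learning (MAIL) seeks unexploitable policies in games whose rewards cannot be observed. Recorded equilibrium play does not suffice, because it does not show how to answer a deviation (Tang et al., 2024; Freihaut et al., 2025a). The known remedy is to query a Nash expert away from the equilibrium path.

This remedy has three costs. Somebody must already have solved the game. The learner must find every state that a deviator could reach, so existing guarantees rely on tabular or linear structure (Freihaut et al., 2025b; Viano et al., 2026). Finally, estimating the expert's mixed actions takes $\Omega(\varepsilon^{-2})$ queries (Freihaut et al., 2025b).

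The MAIL-BRO algorithm of Freihaut et al. (2025a) has a second source of information, a best response oracle. It uses the oracle only to decide where to query the expert. Best responding is a single-agent task, and it can be feasible in games that nobody has solved (Wang et al., 2023). We therefore ask:

> *Can an equilibrium be learned only by watching how one is exploited, and how many episodes does this take?*

Our learner never sees a payoff, so it cannot even tell how much an exploiter gains. Nevertheless, all three costs disappear. Our contributions are as follows.

1. For every finite class of games, we give an algorithm whose exploitability, summed over an unbounded number of episodes, is $O(n\log|\mathcal M|)$ in expectation. It tolerates approximate and adaptively chosen best responses (Theorem 3.1). This yields a $\widetilde O(1/\varepsilon)$ rate in all tabular general-sum Markov games (Corollary 3.2).
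2. We prove a lower bound that matches for every fixed number of players (Theorem 3.3).
3. We show that an exploiter can be exponentially more informative than a queriable Nash expert, even when the expert is supplemented by noisy rewards (Theorem 3.4).
4. For discounted zero-sum Markov games with unknown transitions, we attain the $\widetilde O(1/\varepsilon)$ rate in polynomial time, with stationary policies and logarithmically many oracle calls (Theorem 4.1).

**Table 1.** The first four rows concern zero-sum Markov games with $S$ states, at most $A$ actions per player and rewards in $[-1,1]$. MAIL-WARM has finite horizon $H$. The last row has total payoffs in $[0,1]$.

| Algorithm | Nash expert queries | Best response calls | Exploiter episodes | Poly. time |
|---|---|---|---|---|
| MAIL-BRO (Freihaut et al., 2025a) | $\widetilde O\big(\frac{SA^2}{(1-\gamma)^4\varepsilon^4}\big)$ | same order | same order | yes |
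| MURMAIL (Freihaut et al., 2025a) | $\widetilde O\big(\frac{S^4A^5}{(1-\gamma)^{12}\varepsilon^8}\big)$ | 0 | 0 | yes |
| MAIL-WARM (Freihaut et al., 2025b) | $\widetilde O\big(\frac{S^3A^3H^7}{\varepsilon^2}\big)$ | 0 | 0 | yes |
| **MAIL-CUT** (Theorem 4.1) | **0** | $O\big(SA^2\log\frac1{(1-\gamma)\varepsilon}\big)$ | $\widetilde O\big(\frac{S^2A^2}{(1-\gamma)^3\varepsilon}\big)$ | yes |
| **MAIL-TILT** (Theorem 3.1) | **0** | one per episode | $O\big(\frac{n\log\lvert\mathcal M\rvert}{\varepsilon}\big)$ | no |

The closest earlier results concern one-step problems. Bei et al. (2013) and Alanqary et al. (2026) learn equilibria of normal-form games from deviations. Joshi et al. (2025) obtain a $1/\varepsilon$ rate from optimal demonstrations in single-agent contextual bandits. Appendix A discusses these works and the techniques we borrow.

## 2 Preliminaries

**Finite games.** A game $M$ has $n$ players and lasts $H$ steps. A hidden state evolves randomly according to the joint action. At each step, every player receives a private observation, and then all players act simultaneously. At the end, each player obtains a payoff in $[0,1]$, which may depend on the entire play. All sets are finite. Finite-horizon Markov games are the special case in which everyone observes the states and past actions.

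A policy maps a player's own history $x_h=(o_1,a_1,\dots,o_h)$ to a distribution over actions. Let $V_i^M(\pi)$ be the expected payoff of player $i$ under a profile $\pi$. Define
$$
\mathrm{Gap}_i^M(\pi)=\max_\sigma V_i^M(\sigma,\pi_{-i})-V_i^M(\pi),
\qquad
\text{Nash-Gap}(\pi)=\sum_{i=1}^n\mathrm{Gap}_i^{M^\star}(\pi),
$$
where $M^\star$ is the true game. A policy is a *$\zeta$-best response* if it comes within $\zeta$ of this maximum in $M^\star$. The games in a class $\mathcal M$ share their horizon, observation sets and action sets. They are otherwise arbitrary.

**Discounted zero-sum Markov games.** Section 4 uses the model of Freihaut et al. (2025a). There are $S$ states, $A$ actions for the maximizer, $B$ actions for the minimizer, a kernel $P$, a discount $\gamma\in(0,1)$ and a starting state $s_0$. A random start is modeled by prepending a state, which multiplies all gaps by $\gamma$.

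We write $H_\gamma=1/(1-\gamma)$ and scale the rewards to $r\in[0,1-\gamma]$, so that values lie in $[0,1]$. For rewards in $[-1,1]$, replace $\varepsilon$ by $(1-\gamma)\varepsilon/2$. An episode stops with probability $1-\gamma$ after each observed transition. For stationary policies $\mu,\nu$, let $V^{\dagger,\nu}$ and $V^{\mu,\dagger}$ be the best response value functions. Then
$$
\text{Nash-Gap}(\mu,\nu)=V^{\dagger,\nu}(s_0)-V^{\mu,\dagger}(s_0).
$$

**Learning from exploiters.** Before episode $t$, the learner publishes a profile $\pi_t$ and a player $i_t$ is selected. An exploiter takes this player's seat and plays a $\zeta_t$-best response $\sigma_t$ to the other policies in $\pi_t$. Both $\sigma_t$ and $\zeta_t$ may depend on everything that happened before the episode. The learner then sees the exploiter's *view* $\tau_t$, the sequence of its observations and actions. It sees neither $\sigma_t$ nor any payoff.

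Rolling out the answer of a best response oracle implements this protocol with $\zeta_t=0$. As in Freihaut et al. (2025a), the goal is to output $\widehat\pi$ with $\mathbb E[\text{Nash-Gap}(\widehat\pi)]\le\varepsilon$.

## 3 On the sample complexity of learning from exploiters

Fix a game $M$, a player $i$ and the other players' policies. Player $i$ then faces a single-agent problem. Under a policy $\sigma$, a view $\tau=(o_1,a_1,\dots,o_H,a_H)$ has probability
$$
L_M(\tau)\prod_h\sigma(a_h\mid x_h).
$$
The factor $L_M(\tau)$ is the likelihood of the observations given the player's own actions, and it does not depend on $\sigma$.

Let $V^\dagger_M(x_h)$ and $Q^\dagger_M(x_h,a)$ be the optimal conditional expected payoffs in this problem. The *total mistake* in $\tau$ according to $M$ is
$$
D_M(\tau)=\sum_{h=1}^H\big(V_M^\dagger(x_h)-Q_M^\dagger(x_h,a_h)\big)\ge0 .
$$
We set $D_M(\tau)=0$ when $L_M(\tau)=0$. In episode $t$, we evaluate these quantities at $(\pi_t,i_t,\tau_t)$ and call them $L_t(M)$ and $D_t(M)$. We also write $g_t(M)=\mathrm{Gap}^M_{i_t}(\pi_t)$.

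For weights $w$ on $\mathcal M$, the *mixture game* is the game in which nature secretly draws $M$ with probability proportional to $w(M)$, and $M$ is then played. It is finite and has perfect recall, so it has an equilibrium in policies (Nash, 1951; Kuhn, 1953).

> **Algorithm 1: MAIL-TILT**
>
> Set $w_1(M)=1/|\mathcal M|$. For $t=1,2,\dots$:
>
> 1. Publish a Nash equilibrium $\pi_t$ of the mixture game with weights $w_t$.
> 2. Observe the view $\tau_t$ of an exploiter in seat $i_t$.
> 3. Set $w_{t+1}(M)=w_t(M)\,L_t(M)\,e^{-D_t(M)}\,\big(1+g_t(M)/2\big)$.

The factor $L_t$ is Bayes' rule for the dynamics. The factor $e^{-D_t}$ penalizes games in which the exploiter made mistakes. The last factor promotes games in which the learner was exploitable.

**Theorem 3.1.** *Suppose $M^\star\in\mathcal M$.*

*(a) Let the seats $i_t$ be chosen arbitrarily, possibly after seeing $\pi_t$. With probability at least $1-\delta$, for all $T$ simultaneously,*
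$$
\sum_{t=1}^T\mathrm{Gap}^{M^\star}_{i_t}(\pi_t)\le \frac52\log|\mathcal M|+\frac{15}2\log\frac2\delta+5\sum_{t=1}^T\zeta_t .
$$

*(b) Let each $i_t$ be drawn uniformly and independently, and suppose $\zeta_t\le\zeta$. For $\widehat t$ uniform on $[T]$,*
$$
\mathbb E\big[\text{Nash-Gap}(\pi_{\widehat t})\big]\le\frac{5n}2\Big(\frac{\log|\mathcal M|}{T}+\zeta\Big).
$$

*Proof sketch.* Divide all weights by the likelihood under the true game. In expectation, the weight of $M$ is then multiplied by at most one plus half of the exploiter's gain in $M$. The weighted average of these gains is nonpositive, because $\pi_t$ is an equilibrium of the mixture game. So the total weight is a supermartingale.

An exact exploiter makes no mistakes in $M^\star$, so the weight of $M^\star$ is multiplied by exactly $1+g_t(M^\star)/2$. It starts at $1/|\mathcal M|$ and cannot exceed the total. The full proof is in Appendix B.

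The rate is $1/\varepsilon$ because the normalized weight of the true game grows without sampling noise. No exploration assumption appears because the dynamics need to be predicted only where the exploiter goes, which is where the data come from.

**Remark 3.1.** For exact exploiters, part (b) gives $\mathbb E\sum_{t=1}^\infty\text{Nash-Gap}(\pi_t)\le\frac52n\log|\mathcal M|$. The gap of the last iterate therefore tends to zero almost surely. The term $n\zeta$ is unavoidable: if each player has two actions whose payoffs differ by $\zeta$, then $\zeta$-best responses need not reveal which is better.

**Remark 3.2.** Algorithm 1 is not computationally efficient, and its policies can depend on the history even in Markov games. If the class consists of Markov games with a common kernel and additive rewards, the mixture game simply averages the rewards. In that case $\pi_t$ can be chosen Markov.

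A covering argument extends the theorem to all tabular games.

**Corollary 3.2.** *Consider $n$-player general-sum Markov games with horizon $H$, $S$ states, $J$ joint actions, a fixed starting state, unknown transitions and unknown rewards in $[0,1/H]$. An expected Nash gap of at most $\varepsilon$ is attained after $\widetilde O\big(nHSJ(S+n)/\varepsilon\big)$ episodes of exact exploiters.*

### 3.1 Optimality of the rate

**Theorem 3.3.** *For all $n,K\ge1$ and $\varepsilon\le1/4$, there is a class of $(2n)^K$ Markov games with common, known dynamics on which every learner with expected Nash gap at most $\varepsilon$ needs at least*
$$
\frac{nK}{16\varepsilon}=\frac{n\log|\mathcal M|}{16\,\varepsilon\log(2n)}
$$
*episodes of exact exploiters. This holds even if the learner chooses the seats adaptively. For $n=2$, the games are constant-sum.*

Thus, for every fixed $n$, the worst-case sample complexity over classes of a given size is $\Theta(\log|\mathcal M|/\varepsilon)$.

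### 3.2 Separation between exploiters and Nash experts

No analogue of Theorem 3.1 holds for a queriable expert. We prove this for a strengthened expert. In a *strong query*, the learner names any state and joint action. It receives a fresh sample of the expert's actions at that state, and an independent Bernoulli sample whose mean is the payoff of the named joint action.

**Theorem 3.4.** *For all $N\ge1$ and $\varepsilon\le1/64$, there is a class of $N+1$ two-step constant-sum Markov games with known dynamics for which the following holds. An expected Nash gap of at most $\varepsilon$ requires $N/(4096\,\varepsilon^2)$ strong queries to a Nash expert. It is attained with $\lceil5\log(N+1)/\varepsilon\rceil$ episodes of exact exploiters.*

In this construction, the opponent chooses one of $N$ nearly identical subgames. With an expert, the learner must test all of them to find its weak one. An exploiter goes there directly. Both lower bounds are proved in Appendix C.

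## 4 An efficient algorithm for zero-sum Markov games

We now consider discounted zero-sum games with unknown $P$ and $r$. A natural approach is to estimate $P$, guess a reward, solve the resulting game, and use the exploiters' behavior to discard a halfspace of rewards. Estimating values to accuracy $\varepsilon$, however, takes $\varepsilon^{-2}$ transitions.

We avoid this cost by planning with a slightly *larger* discount $\gamma'>\gamma$. Let $V^\star$ be the minimax value function, and let
$$
\theta^\star(s,a,b)=r(s,a,b)+\gamma PV^\star(s,a,b)-V^\star(s)\in[-1,1]
$$
be the equilibrium advantage. Suppose that an estimate $\widehat P$ satisfies $\gamma'\widehat P\ge\gamma P$ entrywise. Lemma D.1 shows that in the surrogate game $(\widehat P,\theta^\star,\gamma')$, exploiters who act optimally at every state together gain at least the true Nash gap. The required entrywise inequality holds up to an error that decays like the inverse of the number of samples, rather than its inverse square root.

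For $\varepsilon\in(0,1]$, set
$$
d=SAB,\qquad \ell=\lceil\log(64H_\gamma/\varepsilon)\rceil,\qquad T=15d\ell,\qquad U=\lceil2H_\gamma\ell\rceil,\qquad q=1+1/U,
$$
$$
\gamma'=q\gamma,\qquad \iota=\log(40TS/\varepsilon),\qquad \kappa=S(U+1)\iota,\qquad m=\lceil4\cdot10^5H_\gamma\kappa/\varepsilon\rceil .
$$
Write $z=(s,a,b)$. Let $\widehat\rho_t^{\,\mu,\nu}(z)=\sum_{h\ge0}(\gamma')^h\Pr(z_h=z)$ be the unnormalized occupancy measure of $(\mu,\nu)$ under the estimated kernel $\widehat P_t$.

A point of a convex body is *central* if every halfspace whose boundary passes through it contains at most $2/3$ of the volume. Central points can be found efficiently (Lemma E.3).

> **Algorithm 2: MAIL-CUT**
>
> Set $\Theta=[-1,1]^d$. For $t=1,\dots,T$:
>
> 1. Let $c_t(z)$ count the visits to $z$ in earlier rounds. Let $\widehat P_t$ be the empirical kernel, arbitrary where $c_t(z)=0$. Set $\beta_t(z)=\kappa/(c_t(z)+\kappa)$.
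> 2. Take a central point $\theta_t$ of $\Theta$. Compute stationary policies $(\mu_t,\nu_t)$ with Nash gap at most $\varepsilon/8$ in the game $(\widehat P_t,\theta_t,\gamma')$.
> 3. Watch $m$ exploiter episodes against $\nu_t$ and $m$ against $\mu_t$. Let $\widetilde\mu_t$ and $\widetilde\nu_t$ be the two exploiters' empirical action frequencies, arbitrary at unvisited states. Let $N_t(z)$ count the visits to $z$ in these $2m$ episodes.
> 4. Set $G_t=\widehat\rho_t^{\,\widetilde\mu_t,\nu_t}-\widehat\rho_t^{\,\mu_t,\widetilde\nu_t}$.
> 5. If $\langle N_t,\beta_t\rangle\le\kappa$, *accept* the round and replace $\Theta$ by $\{\theta\in\Theta:\langle\theta-\theta_t,G_t\rangle\ge0\}$.
>
> Find a distribution $\lambda$ on the accepted rounds that minimizes $\|\sum_t\lambda_tG_t\|_1$. Return $(\mu_t,\nu_t)$ for $t\sim\lambda$, or any pair if no round was accepted.

**Theorem 4.1.** *If every exploiter plays a $\zeta$-best response, the output of Algorithm 2 has expected Nash gap at most $\varepsilon+O(\zeta)$. The algorithm observes*
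$$
2mT=\widetilde O\Big(\frac{S^2AB}{(1-\gamma)^2\varepsilon}\Big)
$$
*episodes and runs in expected time polynomial in $S,A,B,H_\gamma$ and $1/\varepsilon$. It can be implemented with $2T=O\big(SAB\log(2H_\gamma/\varepsilon)\big)$ calls to a best response oracle.*

*Proof sketch.* Rejected rounds add many new transitions, so there are few of them. In every accepted round, the true gap is at most $\langle\theta^\star,G_t\rangle+O(\varepsilon+\zeta)$. After $O(d\ell)$ cuts, some convex combination of the vectors $G_t$ has norm $O(\varepsilon)$. This bounds the corresponding average gap without identifying $\theta^\star$. The full proof is in Appendix D.

## 5 Conclusion and Future Directions

Demonstrations of best responses suffice to learn an equilibrium in any finite class of games, at the rate familiar from realizable classification. In particular, the oracle of MAIL-BRO makes its expert redundant. When only an expert is available, exploration-based methods such as MURMAIL and MAIL-WARM are still needed, and Theorem 3.4 shows that their search cannot be avoided.

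**Tabular dependence.** The construction of Theorem 3.3 gives a lower bound of $\Omega(S/\varepsilon)$ episodes in discounted games with $\gamma\ge1/2$. Theorem 4.1 is therefore optimal in $\varepsilon$ up to logarithms. We do not know the optimal dependence on $S$, $A$, $B$ and $\gamma$.

**Computation with function approximation.** Algorithm 1 enumerates the class and solves mixture games. It remains open whether its rate can be attained with standard regression and planning oracles.

## References

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.
- A. Alanqary, Z. Baba, M. Wu and A. Bayen. Learning to recommend in unknown games. arXiv:2602.16998, 2026.
- X. Bei, N. Chen and S. Zhang. On the complexity of trial and error. STOC, 2013.
- A. Bergerault, C. Kone and G. Ramponi. Learning rewards in strategic games. arXiv:2610.21912, 2026.
- D. Bertsimas and S. Vempala. Solving convex programs by random walks. J. ACM, 2004.
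- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- T. Freihaut, L. Viano, V. Cevher, M. Geist and G. Ramponi. Learning equilibria from data: Provably efficient multi-agent imitation learning. NeurIPS, 2025a.
- T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist and G. Ramponi. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025b.
- P. Goldberg and F. Marmolejo-Cossío. Learning convex partitions and computing game-theoretic equilibria from best response queries. arXiv:1807.06170, 2018.
- S. Gollapudi et al. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.
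- C. Jin, Q. Liu and T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. ICML, 2022.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- H. Kuhn. Extensive games and the problem of information. Contributions to the Theory of Games II, 1953.
- J. Nash. Non-cooperative games. Annals of Mathematics, 1951.
- A. Nemirovski, S. Onn and U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
- D. Ramachandran and E. Amir. Bayesian inverse reinforcement learning. IJCAI, 2007.
- S. Ross and J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. ICML, 2012.
- U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. NIPS, 2007.
- J. Tang, G. Swamy, F. Fang and Z. S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. NeurIPS, 2024.
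- L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist and G. Ramponi. Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810, 2026.
- T. Wang et al. Adversarial policies beat superhuman Go AIs. ICML, 2023.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.

## Contents of Appendix

Appendix A reviews related work. Appendices B, C and D prove the general upper bound, the lower bounds and the guarantee for Algorithm 2. Appendix E collects auxiliary results.

## A Related Work

**Single-Agent Imitation Learning.** Searching over rewards in order to compete with a demonstrator goes back to Abbeel and Ng (2004) and Syed and Schapire (2007). Foster et al. (2024) prove horizon-free bounds for cloning an expert from a known policy class.

Joshi et al. (2025) is the closest precursor of Theorem 3.1. They use multiplicative weights over a reward class $\mathcal R$ to learn contextual bandits from $O(\log|\mathcal R|/\varepsilon)$ optimal demonstrations. We retain this rate with strategic players and unknown, partially observed dynamics, where one trajectory reveals only a random fragment of a policy.

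**Multi-Agent Imitation Learning.** Tang et al. (2024) and Freihaut et al. (2025a,b) establish the limits of non-interactive data. With a queriable Nash expert, the optimal rate $\varepsilon^{-2}$ is attained in tabular games (Freihaut et al., 2025b) and linear games (Viano et al., 2026). Our faster rate is consistent with their lower bound because the feedback differs. Bergerault et al. (2026) study reward learning in games, including a leader who faces an optimal follower.

**Equilibria from observed deviations.** Bei et al. (2013) find Nash equilibria of unknown normal-form games with an ellipsoid method in payoff space. Goldberg and Marmolejo-Cossío (2018) study best response query complexity. Alanqary et al. (2026) obtain logarithmic regret for correlated recommendations in normal-form games, building on Gollapudi et al. (2021).

Algorithm 2 takes its cuts in payoff space from this line of work, and its final linear program is an accuracy certificate in the sense of Nemirovski et al. (2010). Its new ingredient is the surrogate game with a larger discount, which handles unknown transitions at the fast rate.

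**Other techniques.** Jin et al. (2022) use a simulated exploiter to guide exploration, with observed rewards and bounded Bellman–Eluder dimension. Ross and Bagnell (2012) fit models partly on data covering a comparator policy. The factors in Algorithm 1 have precedents in Prod (Cesa-Bianchi et al., 2007), Bayesian inverse reinforcement learning (Ramachandran and Amir, 2007) and optimistically tilted posteriors (Zhang, 2022).

## B Proofs of the general upper bound

**Proof of Theorem 3.1.** Let $\mathbb E_t$ condition on the past and on $(\pi_t,i_t,\sigma_t,\zeta_t)$. Write $i=i_t$ and $\pi=\pi_t$. The exploiter's suboptimality in a game $M$ is
$$
s_t(M)=\max_\sigma V_i^M(\sigma,\pi_{-i})-V_i^M(\sigma_t,\pi_{-i})\ge0 .
$$

Suppose that $(\sigma_t,\pi_{-i})$ is played in $M$. By the Bellman equations, the terms of $D_M$ telescope in conditional expectation. Given $(x_h,a_h)$, the terms from step $h$ onward have expected sum
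$$
V_M^\dagger(x_h)-\mathbb E[\text{payoff}\mid x_h,a_h]\le1 .
$$
The whole sum has mean $s_t(M)$. Lemma E.1 therefore gives
$$
\mathbb E^{M,\sigma_t}\big[e^{-D_M}\big]\le1-\frac{s_t(M)}2,
\qquad
\mathbb E^{M,\sigma_t}\big[e^{D_M/2}\big]\le1+s_t(M).
\tag{1}
$$

The actual view is generated in $M^\star$. The exploiter's action probabilities are the same in both games, so
$$
\mathbb E_t\Big[\frac{L_t(M)}{L_t(M^\star)}e^{-D_t(M)}\Big]
=\sum_{\tau:\,L_{M^\star}(\tau)>0}L_M(\tau)\,e^{-D_M(\tau)}\prod_h\sigma_t(a_h\mid x_h)
\le1-\frac{s_t(M)}2 .
$$
Since $g_t(M)$ and $s_t(M)$ are nonnegative,
$$
\Big(1+\frac{g_t(M)}2\Big)\Big(1-\frac{s_t(M)}2\Big)
\le1+\frac{g_t(M)-s_t(M)}2
=1+\frac{V_i^M(\sigma_t,\pi_{-i})-V_i^M(\pi)}2 .
$$
The policy $\sigma_t$ is a feasible deviation in the mixture game, of which $\pi$ is an equilibrium. Hence
$$
\sum_Mw_t(M)\big(V_i^M(\sigma_t,\pi_{-i})-V_i^M(\pi)\big)\le0 .
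$$
The last three displays show that
$$
Z_t=\frac{\sum_Mw_t(M)}{\prod_{k<t}L_k(M^\star)}
$$
is a nonnegative supermartingale with $Z_1=1$.

Keep a single term of $Z_{T+1}$ and take logarithms. Since $\log(1+g/2)\ge2g/5$ on $[0,1]$, every $M\in\mathcal M$ satisfies
$$
\frac25\sum_{t=1}^Tg_t(M)\le\log Z_{T+1}+\log|\mathcal M|+\sum_{t=1}^T\Big(D_t(M)+\log\frac{L_t(M^\star)}{L_t(M)}\Big).
\tag{2}
$$
The derivation of (2) does not require $M^\star\in\mathcal M$, provided that some weight stays positive. For the theorem, take $M=M^\star$.

For (a), Ville's inequality gives $\sup_tZ_t\le2/\delta$ with probability at least $1-\delta/2$. By (1), the process $\exp\sum_{t\le T}(D_t(M^\star)/2-\zeta_t)$ is also a supermartingale. So with probability at least $1-\delta/2$, for all $T$,
$$
\sum_{t\le T}D_t(M^\star)\le2\sum_{t\le T}\zeta_t+2\log(2/\delta).
$$
Substituting both bounds into (2) proves (a).

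For (b), take expectations in (2). Jensen's inequality gives $\mathbb E\log Z_{T+1}\le0$. Moreover, $\mathbb E D_t(M^\star)\le\zeta$ and $\mathbb E g_t(M^\star)=\mathbb E[\text{Nash-Gap}(\pi_t)]/n$. ∎

**Proof of Corollary 3.2.** Let $\xi=\varepsilon/(34nH^2)$. Let $\mathcal M$ contain the games whose rewards are multiples of $\xi$ in $[0,1/H]$ and whose transition rows are proportional to nonzero vectors in $\{0,\dots,\lceil S/\xi\rceil\}^S$. Then
$$
\log|\mathcal M|=O\big(HSJ(S+n)\log(S/\xi)\big).
$$

Define $M^\circ\in\mathcal M$ by rounding the true rewards down and taking $P^\circ(s'\mid\cdot)\propto\lceil SP(s'\mid\cdot)/\xi\rceil$. The normalizer is at most $S/\xi+S$, so $P^\circ\ge e^{-\xi}P$.

Views contain the states and past joint actions, so the other players' action probabilities cancel in likelihood ratios. Thus $L_t(M^\circ)\ge e^{-H\xi}L_t(M^\star)>0$.

Corresponding transition rows are within $\xi$ in total variation. Given any history possible in $M^\star$, the values of any profile in the two games therefore differ by at most $2H\xi$. It follows that
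$$
g_t(M^\star)\le g_t(M^\circ)+4H\xi,\qquad D_t(M^\circ)\le D_t(M^\star)+4H^2\xi .
$$
For exact exploiters, $D_t(M^\star)=0$ almost surely. Taking expectations in (2) with $M=M^\circ$ gives
$$
\mathbb E[\text{Nash-Gap}(\pi_{\widehat t})]\le\frac{5n\log|\mathcal M|}{2T}+17nH^2\xi .
$$
This is at most $\varepsilon$ when $T\ge5n\log|\mathcal M|/\varepsilon$. ∎

## C Proofs of the lower bounds

**Proof of Theorem 3.3.** The games have one step, and all actions are bits. Let $p=4\varepsilon$. The public initial state equals each $k\in[K]$ with probability $p/K$. Otherwise it is a dummy state in which all payoffs are $1/2$.

A game is specified by pairs $(j_k,x_k)\in[n]\times\{0,1\}$ for $k\in[K]$. In state $k$, player $j_k$ receives $1$ for playing $x_k$ and $0$ otherwise. Every other player receives one minus this amount. Therefore
$$
\text{Nash-Gap}(\pi)=\frac pK\sum_k\pi_{j_k}(1-x_k\mid k).
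$$
In state $k$, let an exploiter in seat $i$ play $x_k$ if $i=j_k$, and $0$ otherwise. This is an exact best response.

Draw the pairs independently and uniformly, and fix $k$. Couple the learner's run with a reference run that uses the same randomness, but in which exploiters always play $0$ in state $k$. The reference run is independent of $(j_k,x_k)$. Its output therefore satisfies $\mathbb E[\widehat\pi_{j_k}(1-x_k\mid k)]=1/2$.

The two runs agree unless some reference episode starts in $k$ with seat $j_k$ selected. Over $T$ episodes, this has probability at most $Tp/(Kn)$. Summing over $k$,
$$
\mathbb E[\text{Nash-Gap}(\widehat\pi)]\ge p\Big(\frac12-\frac{Tp}{Kn}\Big).
$$
The right side is at most $\varepsilon$ only if $T\ge nK/(16\varepsilon)$. ∎

For the discounted version mentioned in Section 5, take $n=2$ and prepend a starting state. Make all other states absorbing and multiply their rewards by $1-\gamma$. The same argument applies, with gaps multiplied by $\gamma$.

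**Proof of Theorem 3.4.** In the first step, player 2 chooses a state $j\in[N]$. There, player 1 chooses $a\in\{0,1\}$ and player 2 chooses $b\in\{-1,1\}$. Player 1 receives
$$
u(j,a,b)=\frac12+\frac b2(a-q_j),
$$
and player 2 receives $1-u$. Let $\alpha=16\varepsilon\le1/4$. In $M_0$, all $q_j$ equal $1/2$. In $M_j$, the single parameter $q_j$ is changed to $1/2+\alpha$. All payoffs lie in $[1/8,7/8]$.

The expert for player 1 plays $a=1$ with probability $q_j$. The expert for player 2 chooses state $1$ and plays a uniform $b$ in every state. Each guarantees $1/2$, so they form an equilibrium. If the output plays $a=1$ with probability $p_j$ in state $j$, its Nash gap is at least $\max_j|p_j-q_j|/2$.

Suppose a learner makes at most $Q$ strong queries and has expected gap at most $\varepsilon$ in every game. Under $M_0$, some state $j$ receives at most $Q/N$ queries in expectation. Only these queries distinguish $M_0$ from $M_j$. Since $\mathrm{KL}(\mathrm{Ber}(x)\Vert\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$, each of them contributes divergence at most
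$$
\frac{16\alpha^2}3+\frac{16\alpha^2}7\le8\alpha^2 .
$$
By the chain rule, the divergence between the two runs is at most $8\alpha^2Q/N$.

Consider the test that declares $M_j$ when $p_j>1/2+\alpha/2$. In either game, an error implies a gap of at least $\alpha/4=4\varepsilon$. By Markov's inequality, each error probability is at most $1/4$. The two runs therefore have total variation distance at least $1/2$. Pinsker's inequality gives $8\alpha^2Q/N\ge1/2$, that is, $Q\ge N/(4096\varepsilon^2)$.

The upper bound is Theorem 3.1(b) with $n=2$. ∎

## D Analysis of Algorithm 2

The parameters satisfy $\ell\ge5$, $q\le1.1$ and $\gamma'\le1-1/(2H_\gamma)$. Each surrogate occupancy measure thus has mass at most $2H_\gamma$, and $\|G_t\|_1\le4H_\gamma$.

We give the notation for the maximizing exploiter in round $t$. The minimizing exploiter is treated symmetrically. Let $N(s)$ and $N(s,a)$ count the states at which it acts and its actions there, over its $m$ episodes. Set
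$$
y(s,a,b)=N(s,a)\,\nu_t(b\mid s).
$$
The mistake of playing $a$ in state $s$ is
$$
\Delta(s,a)=V^{\dagger,\nu_t}(s)-\sum_b\nu_t(b\mid s)\big(r+\gamma PV^{\dagger,\nu_t}\big)(s,a,b)\in[0,1].
$$
Define the error term
$$
\mathrm{Err}_t=\big\langle\widehat\rho_t^{\,\widetilde\mu_t,\nu_t},\,\Delta+2\beta_t\big\rangle,
$$
and let $\mathrm{Err}'_t$ be its analogue for the minimizing exploiter.

### D.1 The good event

With probability at least $1-\varepsilon/4$, the following hold in all rounds and for both exploiters.

**(E1)** For every $z$ and every $f\in[0,1]^S$,
$$
\widehat P_tf(z)\le qPf(z)+2\beta_t(z),\qquad Pf(z)\le q\widehat P_tf(z)+2\beta_t(z).
$$

**(E2)** For every $s'$,
$$
\gamma\sum_zy(z)P(s'\mid z)\le q\big(N(s')-m\mathbf 1\{s'=s_0\}\big)+(U+1)\iota .
$$

**(E3)** $\langle y,\beta_t\rangle\le q\langle N_t,\beta_t\rangle+(U+1)\iota$.

**(E4)** $\langle y,\Delta\rangle\le2m\zeta+2\iota$.

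**(E5)** The whole run contains at most $3mTH_\gamma$ transitions.

**(E6)** Every computed point $\theta_t$ is central.

For (E1), apply both parts of Lemma E.2 to the transition counts of each pair $(z,s')$. Multiply by $f(s')$, sum over $s'$ and divide by $c_t(z)$. This gives the two inequalities with additive error $\kappa/c_t(z)$. They also hold trivially with error $1$, and $\min\{1,\kappa/c_t(z)\}\le2\beta_t(z)$.

For (E2) and (E3), condition at each step on the past, the current state and the exploiter's action. Apply the second part of Lemma E.2 to the indicator that the episode continues in $s'$, and to $\beta_t(z)$, respectively.

For (E4), note that $\langle y,\Delta\rangle$ is the sum of the total mistakes $D$ of the $m$ episodes. The telescoping argument for (1) applies with geometric stopping and gives $\mathbb E[e^{D/2}\mid\text{past}]\le e^\zeta$. Multiply over episodes and apply Markov's inequality.

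For (E5), apply Lemma E.2 to the stopping indicators, which have mean $1/H_\gamma$ and sum to $2mT$. The number of transitions is at most $H_\gamma(2qmT+(U+1)\iota)\le3mTH_\gamma$. Finally, (E6) follows from Lemma E.3.

We have used at most $2dS+2T(S+2)+1+T\le10TS$ events. Each fails with probability at most $e^{-\iota}=\varepsilon/(40TS)$. We work on their intersection from now on.

### D.2 The surrogate game dominates the Nash gap

**Lemma D.1.** *In every round,*
$$
\text{Nash-Gap}(\mu_t,\nu_t)\le\langle\theta^\star,G_t\rangle+\mathrm{Err}_t+\mathrm{Err}'_t .
$$

*Proof.* Let $f=V^{\dagger,\nu_t}-V^\star$. A best response obtains at least the minimax value from every state, so $f\in[0,1]^S$. By the definitions of $\theta^\star$ and $\Delta$, and then by (E1),
$$
\begin{aligned}
\sum_b\nu_t(b\mid s)\,\theta^\star(s,a,b)
&=f(s)-\Delta(s,a)-\sum_b\nu_t(b\mid s)\,\gamma Pf(s,a,b)\\
&\ge f(s)-\Delta(s,a)-\sum_b\nu_t(b\mid s)\big(\gamma'\widehat P_tf+2\beta_t\big)(s,a,b).
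\end{aligned}
$$
The occupancy measure $\widehat\rho=\widehat\rho_t^{\,\widetilde\mu_t,\nu_t}$ satisfies the flow identity $\langle\widehat\rho,f-\gamma'\widehat P_tf\rangle=f(s_0)$. Hence
$$
\langle\theta^\star,\widehat\rho_t^{\,\widetilde\mu_t,\nu_t}\rangle\ge V^{\dagger,\nu_t}(s_0)-V^\star(s_0)-\mathrm{Err}_t .
$$
The same calculation with $-\theta^\star$ and $f=V^\star-V^{\mu_t,\dagger}\in[0,1]^S$ gives
$$
-\langle\theta^\star,\widehat\rho_t^{\,\mu_t,\widetilde\nu_t}\rangle\ge V^\star(s_0)-V^{\mu_t,\dagger}(s_0)-\mathrm{Err}'_t .
$$
Adding the two inequalities proves the lemma. ∎

### D.3 Accepted rounds have small error

**Lemma D.2.** *In an accepted round, both $\mathrm{Err}_t$ and $\mathrm{Err}'_t$ are at most $\varepsilon/4+4e^6\zeta$.*

*Proof.* Set $W_0=0$ and
$$
W_{k+1}(s)=\sum_{a,b}\widetilde\mu_t(a\mid s)\nu_t(b\mid s)\big(\Delta+2\beta_t+\gamma'\widehat P_tW_k\big)(s,a,b).
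$$
The cost $\Delta+2\beta_t$ lies in $[0,3]$. So the functions $W_k$ are nondecreasing in $k$, take values in $[0,6H_\gamma]$, and satisfy $W_k(s_0)\to\mathrm{Err}_t$. In addition,
$$
\mathrm{Err}_t\le W_U(s_0)+6H_\gamma(\gamma')^U\le W_U(s_0)+6H_\gamma e^{-\ell}\le W_U(s_0)+\varepsilon/8 .
\tag{3}
$$

Let $F_k=\sum_sN(s)W_k(s)$. Since $N(s)\widetilde\mu_t(a\mid s)=N(s,a)$,
$$
\begin{aligned}
F_{k+1}
&=\langle y,\Delta+2\beta_t+\gamma'\widehat P_tW_k\rangle\\
&\le\langle y,\Delta\rangle+14H_\gamma\langle y,\beta_t\rangle+q^2\gamma\langle y,PW_k\rangle\\
&\le\langle y,\Delta\rangle+14H_\gamma\langle y,\beta_t\rangle+q^3\big(F_k-mW_k(s_0)\big)+6q^2H_\gamma\kappa .
\end{aligned}
$$
The first inequality applies (E1) to $W_k/(6H_\gamma)$. The second multiplies (E2) by $W_k(s')$ and sums over $s'$.

Acceptance and (E3) give $\langle y,\beta_t\rangle\le3\kappa$. Together with (E4), this yields
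$$
F_{k+1}\le q^3F_k+\Gamma-mW_k(s_0),\qquad\text{where }\Gamma=2m\zeta+52H_\gamma\kappa .
$$
Unroll this recursion from $F_0=0$. Using $q^{6U}\le e^6$ and the monotonicity of $W_k$,
$$
0\le F_{2U}\le\sum_{k=0}^{2U-1}q^{3(2U-1-k)}\big(\Gamma-mW_k(s_0)\big)\le2Ue^6\Gamma-UmW_U(s_0).
$$
Therefore
$$
W_U(s_0)\le4e^6\zeta+104e^6H_\gamma\kappa/m\le4e^6\zeta+\varepsilon/8 .
$$
Combining this with (3) bounds $\mathrm{Err}_t$. The proof for $\mathrm{Err}'_t$ is symmetric. ∎

**Lemma D.3.** *At least $3d\ell$ rounds are accepted.*

*Proof.* The potential $\Phi_t=\sum_z\log(1+c_t(z)/\kappa)$ starts at zero and never decreases. In a rejected round,
$$
\Phi_{t+1}-\Phi_t=\sum_z\log\Big(1+\frac{N_t(z)}{c_t(z)+\kappa}\Big)\ge\log\Big(1+\frac{\langle N_t,\beta_t\rangle}\kappa\Big)>\log2 .
$$
By concavity, (E5) and $m\le8\cdot10^5H_\gamma\kappa/\varepsilon$,
$$
\Phi_{T+1}\le d\log\Big(1+\frac{3mTH_\gamma}{d\kappa}\Big)\le d\log\big(4\cdot10^7\,\ell H_\gamma^2/\varepsilon\big)\le7d\ell .
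$$
The last step uses $\ell H_\gamma^2/\varepsilon\le e^{3\ell}$ and $4\cdot10^7\le e^{4\ell}$. Hence at most $7d\ell/\log2<11d\ell$ of the $15d\ell$ rounds are rejected. ∎

### D.4 The certificate and the final bound

**Lemma D.4.** *The distribution $\lambda$ satisfies $\|\sum_t\lambda_tG_t\|_1\le\varepsilon/4$.*

*Proof.* Suppose not. By the minimax theorem, some $\theta^\circ\in[-1,1]^d$ has $\langle\theta^\circ,G_t\rangle>\varepsilon/4$ in every accepted round. In particular, these $G_t$ are nonzero, so each cut retains at most $2/3$ of the volume.

Let $\alpha=\varepsilon/(64H_\gamma)$. For every accepted $t$, each point $\theta$ of the cube $(1-\alpha)\theta^\circ+\alpha[-1,1]^d\subseteq[-1,1]^d$ satisfies
$$
\langle\theta,G_t\rangle>\varepsilon/4-2\alpha\|G_t\|_1\ge\varepsilon/8\ge\langle\theta_t,G_t\rangle .
$$
The last inequality holds because $(\mu_t,\nu_t)$ has gap at most $\varepsilon/8$ in the surrogate game with reward $\theta_t$.

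This smaller cube therefore survives all cuts. Its relative volume is $\alpha^d\ge e^{-d\ell}$. By Lemma D.3, the surviving relative volume is at most $(2/3)^{3d\ell}<e^{-d\ell}$, a contradiction. ∎

**Proof of Theorem 4.1.** Since $\|\theta^\star\|_\infty\le1$, Lemmas D.1, D.2 and D.4 give
$$
\sum_t\lambda_t\,\text{Nash-Gap}(\mu_t,\nu_t)\le\frac\varepsilon4+2\Big(\frac\varepsilon4+4e^6\zeta\Big)
$$
on the good event. That event fails with probability at most $\varepsilon/4$, and the gap never exceeds $1$. The expected gap is therefore at most $\varepsilon+8e^6\zeta$.

Each round needs two oracle calls, whose answers are each rolled out $m$ times. The surrogate game is solved to the required accuracy by $O(H_\gamma\ell)$ steps of minimax value iteration, each consisting of $S$ linear programs. Occupancy measures are solutions of linear systems, central points are supplied by Lemma E.3, and $\lambda$ solves a linear program. Episodes have expected length $H_\gamma$, so the expected running time is polynomial. ∎

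## E Useful Results

The second inequality below is a discrete variant of Khasminskii's lemma.

**Lemma E.1.** *Let $X_1,X_2,\dots$ be nonnegative and adapted to $(\mathcal F_h)$, with $\mathbb E[\sum_{j\ge h}X_j\mid\mathcal F_h]\le1$ for every $h$. Then $D=\sum_hX_h$ satisfies*
$$
\mathbb E e^{-D}\le1-\tfrac12\mathbb E D,\qquad \mathbb E e^{D/2}\le1+\mathbb E D .
$$

*Proof.* By monotone and dominated convergence, it suffices to treat finite sequences. We prove both inequalities for each tail sum $\sum_{j\ge h}X_j$, conditionally on $\mathcal F_h$, by backward induction. They are trivial for the empty tail.

Put $x=X_h$ and $s=\mathbb E[\sum_{j>h}X_j\mid\mathcal F_h]$, so that $x+s\le1$. By the induction hypothesis and the tower rule, it remains to check
$$
e^{-x}\Big(1-\frac s2\Big)\le1-\frac{x+s}2,\qquad e^{x/2}(1+s)\le1+x+s .
$$
These follow from $e^{-x}\le1/(1+x)$, from $e^{x/2}\le1/(1-x/2)$, and from the identities
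$$
(1+x)\Big(1-\frac{x+s}2\Big)=1-\frac s2+\frac{x(1-x-s)}2,
$$
$$
\Big(1-\frac x2\Big)(1+x+s)=1+s+\frac{x(1-x-s)}2 .
$$
∎

**Lemma E.2** (Multiplicative concentration). *Let $X_k\in[0,1]$ be adapted, let $p_k=\mathbb E[X_k\mid\mathcal F_{k-1}]$, and let $q=1+1/U$. Each of the following holds for all $K$ simultaneously, with probability at least $1-e^{-\iota}$:*
$$
\sum_{k\le K}X_k\le q\sum_{k\le K}p_k+(U+1)\iota,
\qquad
\sum_{k\le K}p_k\le q\sum_{k\le K}X_k+(U+1)\iota .
$$

*Proof.* For real $\eta$, convexity gives $\mathbb E[e^{\eta X_k}\mid\mathcal F_{k-1}]\le\exp((e^\eta-1)p_k)$. So $\exp\sum_{k\le K}\big(\eta X_k-(e^\eta-1)p_k\big)$ is a supermartingale. Apply Ville's inequality with $\eta=\pm\log q$, and use $1/(U+1)\le\log q\le1/U$. ∎

**Lemma E.3** (Grünbaum, 1960; Bertsimas and Vempala, 2004). *A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<2/3$ of its volume. Starting from $[-1,1]^d$ and making up to $T$ successive cuts through central points, a central point of each resulting polytope can be computed by averaging random-walk samples. This takes time polynomial in $d$, $T$ and $\iota$, and fails with probability at most $e^{-\iota}$ per point.*
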